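# Poisson Group Testing: Short Proofs of the Matching Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emad and Milenkovic gave closely matching lower and upper bounds on the number of group tests needed when the number of defectives has a right-truncated Poisson distribution. We prove their bounds by three short, self-contained arguments. One inequality yields both the nonadaptive and the semi-adaptive lower bound, with no entropy computation or concentration estimate. One classical union bound yields all eight of their nonadaptive upper bounds. A count of the nodes in a forest yields the semi-adaptive upper bound, with fewer stages and with the constant 1.884 reduced to the optimal value 1. Two of the original statements are false in part of their printed range; we give counterexamples and prove corrected versions.

## I. Introduction

In group testing (GT), a small set of defectives is to be found among $n$ subjects by testing pools, where a pool is positive exactly when it contains a defective [2], [3]. Combinatorial GT assumes a known bound on the number of defectives, whereas probabilistic GT (PGT) treats this number as random. Emad and Milenkovic [1] proposed *Poisson PGT*, in which it follows a truncated Poisson law with parameter $\lambda=o(n)$.

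Their main result consists of two pairs of closely matching bounds. With $L=\log_2(n/\lambda)$, these read as follows.

- **(A)** A nonadaptive method with vanishing error probability needs $(1-\epsilon)\lambda\log_2 n\,(1-o(1))$ tests [1, Thm. 1].
- **(B)** Such a method exists with $\frac{3}{\log_2 3}k\log_2 n\,(1+o(1))$ tests [1, Thms. 6, 7]. Here $k=\lceil\lambda^{1+\epsilon}\rceil$ if $\lambda\to\infty$, and $k=\lceil\beta(n)\lambda\rceil$, with $\beta$ an iterated logarithm, if $\lambda$ has a finite positive limit. Six further theorems treat Bernoulli test matrices, erroneous results and maximum likelihood decoding.
- **(C)** A zero-error adaptive method needs $\lambda L(1+o(1))-(\log_2 e)\lambda^4/n^2$ tests on average [1, Thm. 8].
- **(D)** A zero-error method with about $\log(n/\lambda)$ stages uses at most $\frac{e}{\log_2 e}\lambda L(1+o(1))$ tests on average [1, Thm. 9].

Statements (A) and (D) need corrections, as Appendix A shows. In (A), $\lambda$ should stay away from zero and $\log_2 n$ should be $L$, which is what the proof in [1] obtains before its last line. The two logarithms agree asymptotically when $\lambda=n^{o(1)}$. Statement (D) fails for the algorithm of [1] when $\lambda$ is a small constant, and for every algorithm when $\lambda L\to0$. We prove (B), (C) and the corrected (A), and we give an algorithm that attains the bound in (D) whenever any zero-error algorithm does.

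Several earlier works contain ideas that we use. The link between GT and source coding goes back to Sobel and Groll [4]. Baldassini, Johnson and Aldridge [5] replaced Fano's inequality by a counting argument for a fixed number of defectives. Johnson [6] extended their bound to general priors by comparing the test results with fair coin flips, a device we also use. Bounds on expected code length in the presence of errors appear in [7]. For nonadaptive testing we use the union bound of Chan, Che, Jaggi and Saligrama [8, Thm. 4], with the truncation by Markov's inequality and the error-tolerant decoder found in [1]. We claim no new idea in that part.

For multistage testing, the closest work is by D'yachkov, Vorobyev, Polyanskii and Shchukin [9]. They encode $q$-ary digits by constant-weight words in order to detect where defectives separate, and find $s$ defectives in at most $2s-1$ stages. We use the same encoding, one digit per stage. Letting false positives survive temporarily in a search tree is familiar from nonadaptive splitting [10]. In combinatorial GT, the leading constant 1 is attained by Hwang's sequential algorithm [11], and by randomized algorithms with few stages and a small failure probability [12].

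This paper makes two main simplifications. First, a pointwise bound on the Poisson prior is inserted directly into Kraft's inequality, so that (A) and (C) become one statement with one proof. Second, false positives in a search forest are charged to its branching nodes. This bounds the number of tests by a linear function of the number of defectives, and (D) follows by taking the mean.

Section II sets up the model. Sections III and IV treat nonadaptive and semi-adaptive methods, and Section V compares the results and proofs with earlier ones. Appendix A justifies the corrections and is not needed for the proofs.

## II. Problem setup

We write $\log$ for the natural logarithm, and all limits are taken as $n\to\infty$. Let $\mathcal S$ be the set of $n$ subjects, $\mathcal D\subseteq\mathcal S$ the set of defectives, and $D=|\mathcal D|$. The model is

$$
P_D(d)=\frac1Z\,\frac{\lambda^d}{d!}\quad(0\le d\le n),\qquad Z=\sum_{d=0}^n\frac{\lambda^d}{d!},
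$$

with $\mathcal D$ uniform among the sets of size $D$. We assume $0<\lambda=o(n)$, so that $L\to\infty$, and take $n$ large enough that

$$
\ell:=\log_2\frac{n}{e\lambda}=L-\log_2 e>0 .
$$

A method may use randomness independent of $\mathcal D$. We denote its number of tests by $M$, put $\bar m=\mathbb E[M]$, and let $\mathcal E$ be the event that it fails to output $\mathcal D$. A *semi-adaptive* method proceeds in stages, choosing the tests of each stage from the results of earlier stages. A *nonadaptive* method has one stage, with a fixed number $m$ of tests.

The next lemma contains all that Sections III and IV use about the model.

**Lemma 1.** *Let $\bar\lambda=\mathbb E[D]$. Then*

$$
\lambda\Big(1-\frac\lambda n\Big)\le\bar\lambda\le\lambda,\qquad \mathbb E[D^2]\le\lambda(\lambda+1), \tag{1}
$$

*and every $\mathcal A\subseteq\mathcal S$ satisfies*

$$
P(\mathcal D=\mathcal A)\le 2^{-\ell|\mathcal A|}. \tag{2}
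$$

*Proof.* For $1\le d\le n$ we have $dP_D(d)=\lambda P_D(d-1)$. Summing gives $\bar\lambda=\lambda(1-P_D(n))\le\lambda$, and $P_D(n)\le\bar\lambda/n\le\lambda/n$. Multiplying by $d$ before summing gives $\mathbb E[D^2]\le\lambda\,\mathbb E[D+1]$. This proves (1).

Inequality (2) is trivial for the empty set. For $|\mathcal A|=d\ge1$, the bounds $Z\ge1$, $\binom nd\ge(n/d)^d$ and $d^d/d!\le e^d$ give

$$
P(\mathcal D=\mathcal A)\le\frac{\lambda^d}{d!}\Big(\frac dn\Big)^d\le\Big(\frac{e\lambda}{n}\Big)^d. \qquad\blacksquare
$$

## III. Nonadaptive methods for Poisson PGT

### A. Lower bound on the number of tests

The argument does not use nonadaptivity, so we state it for all methods.

**Theorem 1.** *Every method with error probability $\delta=P(\mathcal E)$ satisfies*

$$
\bar m\ \ge\ \ell\Big(\bar\lambda-\sqrt{\delta\lambda(\lambda+1)}\Big)-\delta\log_2 e. \tag{3}
$$

*In particular, if $\liminf\lambda>0$ and $\delta\to0$, then $\bar m\ge(1-o(1))\lambda L$.*

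*Proof.* Fix the method's random choices, and let $M(\mathcal A)$ be its number of tests when $\mathcal D=\mathcal A$. Call $\mathcal A$ *good* if the method identifies it correctly. If the tests were answered by fair coin flips, each good $\mathcal A$ would be output with probability at least $2^{-M(\mathcal A)}$. This gives Kraft's inequality,

$$
\sum_{\mathcal A\text{ good}}2^{-M(\mathcal A)}\le1 .
$$

Let $I$ be the indicator of success. By (2), it follows that $\mathbb E[2^{\ell D-M}I]\le1$, and this remains true after averaging over the random choices. Since $x\le(2^x-1)\log_2 e$ for all real $x$,

$$
\mathbb E[(\ell D-M)I]\le(1-\mathbb E[I])\log_2 e=\delta\log_2 e .
$$

Hence $\bar m\ge\mathbb E[MI]\ge\ell\,\mathbb E[DI]-\delta\log_2e$. By the Cauchy–Schwarz inequality and (1),

$$
\mathbb E[DI]=\bar\lambda-\mathbb E[D(1-I)]\ge\bar\lambda-\sqrt{\delta\lambda(\lambda+1)},
$$

which proves (3). The last claim follows because $\ell\sim L$, $\bar\lambda\sim\lambda$, and the square root equals $\lambda\sqrt{\delta+\delta/\lambda}=o(\lambda)$. $\blacksquare$

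For a nonadaptive method $\bar m=m$, so this is the corrected form of (A). If also $\lambda=n^{o(1)}$, it gives (A) as printed.

### B. Constructive upper bound on the number of tests

Choose an $m\times n$ test matrix with independent Bernoulli($p$) entries, so that each subject joins each test with probability $p$. Up to $v\ge0$ results may be flipped, even adversarially. The decoder declares a subject defective if and only if at most $v$ of its tests are reported negative. This takes $O(mn)$ operations.

**Theorem 2.** *If $mp\ge1.8\log n+5v$, then*

$$
P(\mathcal E)\le4p\lambda+n^{-1/80}.
$$

*For $v=0$, the same bound holds for the probability that some set other than $\mathcal D$ is consistent with the results. It therefore also holds for maximum likelihood decoding, with ties counted as errors.*

*Proof.* Call a test *private* to a subject $x$ if it contains $x$ and no member of $\mathcal D\setminus\{x\}$. Let $N_x$ be the number of such tests.

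Suppose that $N_x>2v$ for all $x$. Then each nondefective lies in more than $v$ tests reported negative, while each defective lies in at most $v$. So the decoder is correct. When $v=0$, a private test of $x$ is negative if $x\notin\mathcal D$, so every consistent set lies inside $\mathcal D$. The private tests of the defectives then force it to equal $\mathcal D$.

It remains to bound the probability that some $N_x\le2v$. Markov's inequality gives $P(pD>1/4)\le4p\lambda$. Given any $\mathcal D$ with $pD\le1/4$, the variable $N_x$ is binomial with $m$ trials and success probability $\pi\ge p(1-pD)\ge3p/4$. Therefore

$$
P(N_x\le2v\mid\mathcal D)\le16^v\,\mathbb E[4^{-N_x}\mid\mathcal D]
=16^v\Big(1-\frac{3\pi}4\Big)^m\le16^ve^{-9mp/16}\le n^{-81/80},
$$

where we used $45/16>\log16$. A union bound over $x$ completes the proof. $\blacksquare$

By averaging, some fixed matrix meets the same error bound. If $\liminf\lambda>0$ and $\kappa\to\infty$ arbitrarily slowly, the choice $p=5/(\kappa\lambda)$ shows that $\lceil\kappa\lambda(\log n+v)\rceil$ tests suffice for $P(\mathcal E)\to0$.

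To recover the individual theorems of [1], take $k$ as in (B), so that $k\to\infty$ and $\lambda/k\to0$. Table I lists their parameters. In every row, $p\lambda\to0$ and $mp\ge1.8\log n+5v$ for large $n$, so Theorem 2 applies.

**Table I.** The nonadaptive upper bounds of [1] as cases of Theorem 2.

| Theorems of [1] | $p$ | Flipped results | $mp$, up to a factor $1+o(1)$ |
|---|---|---|---|
| 2, 3 | $1/k$ | $0$ | $ek\log n$ |
| 4, 5 | $1/k$ | $v$ | $2ek\log n+4ev$ |
| 6, 7 | $1/k$ | $0$ | $(3/\log3)\log n$ |
| 10, 11 | $k^{-(1+\gamma)}$, $\gamma>0$ | $0$ | at least $2\log n$ |

Theorems 6 and 7 of [1] do not prescribe a matrix, so $p$ in that row is our choice. In its Theorem 10, the exponent $1+\alpha$ equals $(1+\epsilon)(1+\gamma)$, as in the proof given there.

## IV. Semi-adaptive methods for Poisson PGT

We now require $P(\mathcal E)=0$ and assume that all test results are correct.

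### A. Lower bound on the expected number of tests

**Theorem 3.** *For every $\lambda=o(n)$, every zero-error method satisfies*

$$
\bar m\ge\lambda\Big(1-\frac\lambda n\Big)\log_2\frac n{e\lambda}=(1-o(1))\lambda L .
$$

*Proof.* Put $\delta=0$ in (3) and use (1). $\blacksquare$

This is (C) without the term $(\log_2 e)\lambda^4/n^2$.

### B. Constructive upper bound using a search forest

Fix an even integer $t\ge2$ and an integer $h\ge1$, and let $q=\binom t{t/2}$. Place the subjects at distinct leaves of $\lceil n/q^h\rceil$ complete $q$-ary trees of height $h$, leaving spare leaves empty. Label the children of each internal node with the $q$ different subsets of $\{1,\dots,t\}$ of size $t/2$.

To *probe* an internal node, perform $t$ tests in parallel. Test $j$ pools all subjects at or below the children whose labels contain $j$. A child *survives* if all tests in its label are positive. To probe a leaf, test it alone. Empty pools count as negative.

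The algorithm has at most $h+2$ stages:

1. Test $\mathcal S$. If the result is negative, output the empty set and stop.
2. Probe all roots.
3. In each later stage, probe the survivors of the preceding stage.

It outputs the subjects whose leaves were probed and found positive.

**Lemma 2.** *For every set of defectives, the algorithm is correct and*

$$
M\le1+t\Big(\frac n{q^h}+(h+q+1)D\Big). \tag{4}
$$

*Proof.* The case $D=0$ is clear, so let $D\ge1$. Call a node *occupied* if a defective lies at or below it. Occupied children of a probed node always survive. Thus every defective leaf is probed, and the output is $\mathcal D$.

If a probed internal node has at most one occupied child, its set of positive tests is empty or equals that child's label. This set contains no other label, so no unoccupied child survives. Every probed node is therefore of one of three kinds.

- It is a root. There are $\lceil n/q^h\rceil\le n/q^h+D$ roots.
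- It is an occupied node other than a root. There are at most $hD$ of these.
- Its parent has at least two occupied children. The occupied nodes form a forest with $D$ leaves, so there are fewer than $D$ such parents, and they have at most $qD$ children.

Each probe costs at most $t$ tests, which gives (4). $\blacksquare$

**Theorem 4.** *For every $\lambda=o(n)$, there is a deterministic zero-error method with $O(L/\log L)$ stages and*

$$
\bar m\le1+(1+o(1))\lambda L .
$$

*Proof.* Take $h=\lceil L/\log_2q\rceil$, so that $n/q^h\le\lambda$. Taking expectations in (4) and using $\bar\lambda\le\lambda$ gives

$$
\bar m\le1+\frac t{\log_2q}\,\lambda L+t(q+3)\lambda . \tag{5}
$$

Let $t=2\lceil\frac14\log_2L\rceil$. Since $2^t/(t+1)\le q\le2^t\le4\sqrt L$, we have $t/\log_2q\to1$, $t(q+3)=o(L)$ and $h+2=O(L/\log L)$. $\blacksquare$

If $\lambda L\to\infty$, and in particular if $\liminf\lambda>0$, the additive 1 is negligible. Theorem 4 then gives (D) with constant 1 and matches Theorem 3. To reach only the constant in (D), the fixed choice $t=4$, $q=6$ in (5) is enough, since $4/\log_26<1.55<e/\log_2e$.

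## V. Summary of the results and discussion

Table II collects the bounds, all of which assume $\lambda=o(n)$.

**Table II.** Bounds on the number of tests, with $L=\log_2(n/\lambda)$.

| Theorem | Bound | Assumptions | Theorems of [1] |
|---|---|---|---|
| 1 | $\bar m\ge(1-o(1))\lambda L$ | $P(\mathcal E)\to0$, $\liminf\lambda>0$ | 1 (corrected) |
| 2 | $m=\lceil\kappa\lambda(\log n+v)\rceil$ gives $P(\mathcal E)\to0$ | $\kappa\to\infty$, $\liminf\lambda>0$ | 2–7, 10, 11 |
| 3 | $\bar m\ge(1-o(1))\lambda L$ | $P(\mathcal E)=0$ | 8 |
| 4 | $\bar m\le1+(1+o(1))\lambda L$ with $P(\mathcal E)=0$ | none | 9 (corrected) |

For the lower bounds, [1] uses Fano's inequality, two Poisson tail estimates and a separate expansion of the source entropy. The counting bounds of [5], [6] remove Fano's inequality. That route still needs a tail estimate for $D$, a separate treatment of bounded $\lambda$, where $D$ does not concentrate, and a second argument for the expected number of tests. Inequality (3) covers all these cases at once.

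For the nonadaptive upper bounds, [1] uses disjunct matrices, a construction of Cheng and Du [13] and an error-exponent analysis. Theorem 2 shows that the elementary argument of [8], applied to private tests, replaces all three.

For the semi-adaptive bound, the simplest standard algorithms do not suffice. Testing every child in a ternary tree has constant $3/\log_23\approx1.893$, slightly above the constant in (D). Li's algorithm [14], used in [1], approximates a branching factor of $e$, and its rounding loss is not negligible for bounded $\lambda$. Constant-weight labels permit an integer branching factor with room to spare, and the analysis becomes a deterministic count.

## Appendix A. The range of validity of the original statements

**Statement (A).** For $\lambda=n/\sqrt{\log n}$, the printed bound has order $n\sqrt{\log n}$, although $n$ individual tests always suffice. The last line of the proof in [1] replaces $\log_2\frac{n}{(1-\epsilon)\lambda}$ by $(1-o(1))\log_2n$, which does not follow from $\lambda=o(n)$.

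For $\lambda=1/\sqrt{\log n}$, the printed bound tends to infinity, although outputting the empty set without testing has error probability at most $\lambda\to0$.

We do not claim the printed form of (A) beyond the range given after Theorem 1. For other priors with about $d$ defectives, nonadaptive lower bounds of order $\min\{d\log n,n\}$ are known through a different argument [15].

**Statement (D) for the algorithm of [1].** That algorithm has $s=\lceil\log(n/\bar\lambda)\rceil$ stages. Stage $i$ randomly partitions the remaining subjects into groups of size $k_i=\lceil e^{-i}n/\bar\lambda\rceil$, with at most one smaller group. It tests every group and keeps the positive ones. Note that $k_s=1$.

When $\lambda\to\infty$, the printed bound holds for this algorithm. Stage 1 uses at most $e\bar\lambda+1$ tests. Since $k_{i-1}\le ek_i+1$, stage $i\ge2$ uses at most $D(e+1/k_i)+1$ tests. Also $\sum_i1/k_i\le1+\sum_{j\ge0}e^{-j}<3$. Therefore

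$$
\bar m\le(e\bar\lambda+1)s+3\bar\lambda=\frac e{\log_2e}\lambda L\,(1+o(1)).
$$

For $\lambda=10^{-3}$, it fails. Fix the algorithm's random choices, and let $M(x)$ be its number of tests when $\mathcal D=\{x\}$. Suppose that in each stage one group, chosen uniformly, is declared positive. Since $g\le3^{g/3}$ for every positive integer $g$, the search ends at $x$ with probability at least $3^{-M(x)/3}$. Thus $\sum_x3^{-M(x)/3}\le1$, and Jensen's inequality gives $\mathbb E[M\mid D=1]\ge3\log_3n$. As $P_D(1)\ge\lambda e^{-\lambda}$,

$$
\bar m\ge\frac{3e^{-\lambda}}{\log3}\,\lambda\log n>2.727\,\lambda\log n .
$$

This exceeds the printed bound, which is $(e+o(1))\lambda\log n$.

**Statement (D) for arbitrary algorithms.** Suppose that $\lambda L$ is bounded, so that $\lambda\to0$. A zero-error method performs at least one test when $D=0$. By Kraft's and Jensen's inequalities, it performs at least $\log_2n$ tests on average when $D=1$. Hence

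$$
\bar m\ge e^{-\lambda}(1+\lambda\log_2n)=1+\lambda L-o(1).
$$

In particular, no algorithm satisfies (D) when $\lambda L\to0$.

Combining this bound with Theorem 3 along subsequences shows that Theorem 4 is optimal up to a factor $1+o(1)$ for every $\lambda=o(n)$. So its algorithm attains the bound in (D) whenever any zero-error algorithm does.
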